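\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\BCR}{\mathrm{BCR}}

\title{A Short Proof of the Regret Bounds for \\ Posterior Sampling-Based Expected Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) is a standard acquisition function in Bayesian optimization.
Takeno, Inatsu, Karasuyama, and Takeuchi bounded the Bayesian cumulative regret of GP-EIMS, the variant of EI whose reference value is the maximum of a posterior sample.
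This paper gives a short, self-contained proof of their bounds for finite and continuous domains, with smaller constants.
The main step compares two EI values under the integral sign, after which the Gaussian integral cancels and never has to be estimated.
The same step removes a factor $\sqrt{\log T}$ on finite domains.
We also show that the printed hypothesis $k(x,x)\le 1$ is insufficient: the original proof needs $k(x,x)=1$, and without a lower bound on $k(x,x)$ the regret can be linear.
Our proof covers $k(x,x)=1$ and, more generally, any positive lower bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) maximizes a costly unknown function by fitting a Gaussian process (GP) and querying the maximizer of an acquisition function.
Expected improvement (EI)~\citep{mockus1978} scores an input by its expected excess over a reference value.
\citet{takeno2025} studied GP-EIMS, in which this value is the maximum of one sample path of the posterior.

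Their main result (Theorems~4.6 and~4.8 of that paper) bounds the Bayesian cumulative regret (BCR) by
\begin{equation}
    \BCR_T \le \sqrt{C_1 B_T T\gamma_T},
    \qquad
    B_T=\log\frac{\sigma^2+T-1}{\sigma^2}+C+\sqrt{2\pi C}.
    \label{eq:target}
\end{equation}
Here $\sigma^2$ is the noise variance, $\gamma_T$ is the maximum information gain, and $C_1=2/\log(1+\sigma^{-2})$.
For a finite domain $\cX$, the constant $C$ is $C_2\coloneqq 2+2\log(|\cX|/2)$.
For a continuous domain satisfying Assumption~\ref{assump:smooth} below, it is
\[
    C_T\coloneqq 8(d\log m_T+1),
    \qquad
    m_T\coloneqq\max\Bigl\{2,\Bigl\lceil bdr\sqrt{(\sigma^2+T-1)\log(2ad)/\sigma^2}\Bigr\rceil\Bigr\}.
\]

The original proof starts from the fact that EI at the query is at least EI at any other input, and it estimates the two sides separately.
The lower estimate needs a refined bound on the Gaussian $Q$-function~\citep{jang2011} and produces the term $\sqrt{2\pi C}$.
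The result is applied at every confidence level and then converted into an expectation through a quantile function and Jensen's inequality.
Continuous domains require a further confidence band.

This paper shows that neither side needs to be estimated.
Both are integrals of a shifted Gaussian density, and comparing the integrands makes the integrals cancel (Lemma~\ref{lem:key}).
We apply this comparison to the realized sample path, which leaves only a second moment to bound.
Thus the $Q$-function bound, the confidence levels, the quantile argument, and the continuous confidence band all drop out.
For $k(x,x)=1$ we obtain \eqref{eq:target} with $C+\sqrt{2\pi C}$ reduced to $C_2$ on finite domains and to $4d\log m_T+5$ on continuous domains.

One hypothesis has to be corrected.
\citet{takeno2025} state \eqref{eq:target} for $k(x,x)\le1$, but they quote a variance bound that was proved for $k(x,x)=1$.
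Under the weaker hypothesis, \eqref{eq:target} is false (Appendix~\ref{app:issue}).
We therefore assume $\kappa\le k(x,x)\le1$ and keep track of $\kappa>0$.
The case $\kappa=1$ is the setting of the original proof.

\section{Preliminary}
\label{sec:prelim}

\paragraph{Gaussian Process Model:}
Let $f\sim\mathcal{GP}(0,k)$ on $\cX\subset\mathbb{R}^d$, where $0<\kappa\le k(x,x)\le1$ for all $x\in\cX$.
Round $t$ queries $x_t$ and returns $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\cN(0,\sigma^2)$ and $\sigma^2>0$.
Given $\cD_{t-1}=\{(x_i,y_i)\}_{i<t}$, the function $f$ is a GP with mean $\mu_{t-1}$ and variance
\[
    \sigma_{t-1}^2(x)=k(x,x)-k_{t-1}(x)^\top(K_{t-1}+\sigma^2I)^{-1}k_{t-1}(x),
\]
where $k_{t-1}(x)=(k(x,x_i))_{i<t}$ and $K_{t-1}=(k(x_i,x_j))_{i,j<t}$.
The domain is either finite or satisfies the following condition of \citet{srinivas2010}.
In both cases $\max_{\cX}|f|$ is integrable.

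\begin{assumption}
\label{assump:smooth}
The set $\cX\subset[0,r]^d$ is compact and convex, and the sample paths are differentiable.
For some $a\ge1$ and $b>0$, each $L_j\coloneqq\sup_{\cX}|\partial_jf|$, $1\le j\le d$, satisfies $\Pr(L_j>c)\le ae^{-c^2/b^2}$ for all $c>0$.
\end{assumption}

\paragraph{Performance Measure and Information Gain:}
The BCR and the maximum information gain are
\[
    \BCR_T=\sum_{t=1}^T\EE\Bigl[\max_{\cX}f-f(x_t)\Bigr],
    \qquad
    \gamma_T=\max_{x_1,\dots,x_T\in\cX}\tfrac12\log\det(I+\sigma^{-2}K_T).
\]

\paragraph{Expected Improvement:}
Let $Z\sim\cN(0,1)$, let $\phi$ be its density, and write $c_+=\max\{c,0\}$.
The function
\[
    h(c)\coloneqq\EE[(Z-c)_+]=\int_0^\infty u\,\phi(u+c)\,du
\]
is positive and decreasing.
For a fixed reference value $U$, the EI at round $t$ is
\[
    \EI_t(x;U)\coloneqq\EE\bigl[(f(x)-U)_+\mid\cD_{t-1}\bigr]
    =\sigma_{t-1}(x)\,h\Bigl(\frac{U-\mu_{t-1}(x)}{\sigma_{t-1}(x)}\Bigr).
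\]

\paragraph{Standard Facts:}
We use three known facts that do not involve EI; Appendix~\ref{app:aux} contains their short proofs.
For every sequence of queries and every $x\in\cX$,
\begin{gather}
    s_t^2\coloneqq\frac{\kappa\sigma^2}{\sigma^2+t-1}\le\sigma_{t-1}^2(x)\le1,
    \label{eq:floor}\\
    \sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C_1\gamma_T.
    \label{eq:mig}
\end{gather}
For a random variable $Y\ge0$ and constants $A\ge1$ and $\lambda>0$,
\begin{equation}
    \Pr(Y>c)\le Ae^{-c^2/\lambda}\ \text{ for all }c>0
    \quad\Longrightarrow\quad
    \EE[Y^2]\le\lambda(1+\log A).
    \label{eq:tail}
\end{equation}

\section{Literature Review}
\label{sec:literature}

\subsection{Regret Analysis of EI}

\citet{bull2011} obtained convergence rates for EI without noise.
With noise, \citet{wang2014} and \citet{tranthe2022} analyzed EI with an inflated posterior variance.
The idea of testing the query against another input and then invoking the variance bound \eqref{eq:floor} comes from Lemma~10 of \citet{wang2014}, which corresponds to the case $W=0$ of our Lemma~\ref{lem:key}.
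Lemma~4.2 of \citet{takeno2025}, the closest earlier result, treats $W>0$ at the cost of an additional term $\sqrt{2\pi}\,W$.

Later, \citet{wang2025} proved sublinear regret for unmodified EI with reference values given by the posterior mean.
Their result concerns different algorithms, and its rate for the squared exponential kernel is $T^{3/4}$ up to logarithms.
\citet[Appendix~F.4]{sugiura2026} use GP-EIMS in parallel BO and import the estimates behind \eqref{eq:target} from the original proof.
We know of no other proof of \eqref{eq:target}.

\subsection{Regret Analysis of Posterior Sampling}

Exchanging $f$ for a posterior sample inside an expectation is the method of \citet{russo2014}.
The reduction \eqref{eq:cs} below and the constant $C_2$ are from \citet{takeno2023,takeno2024}.
The largest standardized deviation of a posterior sample, which we use in \eqref{eq:width}, is called the posterior width by \citet{zheng2026}.
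That paper uses it as the coefficient of an upper confidence bound algorithm and records the moment bound \eqref{eq:moment} in its Remark~4.2.

The inequality \eqref{eq:shift} below says that $h/\phi$ is decreasing, which is a classical property related to the Mills ratio.
The factorization of $h$ through $\phi$ is also used to evaluate EI numerically~\citep{ament2023}.
Our contribution is the observation that this monotonicity replaces all the estimates of EI in the analysis of GP-EIMS.

\section{GP-EIMS}

\subsection{Algorithm}

At round $t$, GP-EIMS draws a path $g_t$ from the posterior, independently of $f$ given $\cD_{t-1}$.
It then sets
\[
    g_t^*=\max_{x\in\cX}g_t(x),
    \qquad
    x_t\in\argmax_{x\in\cX}\EI_t(x;g_t^*),
\]
with ties broken by any measurable rule.

\subsection{Regret Analysis}

We begin with the usual reduction.
Let $\eta_t\coloneqq(g_t^*-\mu_{t-1}(x_t))/\sigma_{t-1}(x_t)$.
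Given $\cD_{t-1}$, the path $g_t$ is an independent copy of $f$ and determines $x_t$.
Hence $\EE[\max_{\cX}f]=\EE[g_t^*]$ and $\EE[f(x_t)]=\EE[\mu_{t-1}(x_t)]$.
The Cauchy--Schwarz inequality and \eqref{eq:mig} give
\begin{equation}
    \BCR_T=\sum_{t=1}^T\EE[\eta_t\,\sigma_{t-1}(x_t)]
    \le\Bigl(C_1\gamma_T\sum_{t=1}^T\EE[(\eta_t)_+^2]\Bigr)^{1/2}.
    \label{eq:cs}
\end{equation}

The next lemma is the only place where the acquisition function enters.
It holds for each realization, so $W$ and $z$ may depend on $g_t$.

\begin{lemma}
\label{lem:key}
If $W\ge0$ and $z\in\cX$ satisfy $g_t^*\le\mu_{t-1}(z)+W\sigma_{t-1}(z)$, then
\[
    (\eta_t)_+^2\le W^2+\log\frac{\sigma_{t-1}^2(x_t)}{s_t^2}\le W^2+\log\frac1{s_t^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, the second inequality holds, and so does the first when $\eta_t\le W$.
Let $\eta_t>W$.
Then $(u+\eta_t)^2-(u+W)^2\ge\eta_t^2-W^2$ for all $u\ge0$, so comparing integrands gives
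\begin{equation}
    h(\eta_t)\le e^{-(\eta_t^2-W^2)/2}\,h(W).
    \label{eq:shift}
\end{equation}
Since $h$ is decreasing and $x_t$ maximizes EI,
\[
    s_t\,h(W)\le\EI_t(z;g_t^*)\le\EI_t(x_t;g_t^*)=\sigma_{t-1}(x_t)\,h(\eta_t)
    \le\sigma_{t-1}(x_t)\,e^{-(\eta_t^2-W^2)/2}\,h(W).
\]
Cancel $h(W)$ and take logarithms.
\end{proof}

The sample path itself supplies $W$.
For a fixed finite set $S\subset\cX$, let
\begin{equation}
    M_t(S)\coloneqq\max_{x\in S}\Bigl(\frac{g_t(x)-\mu_{t-1}(x)}{\sigma_{t-1}(x)}\Bigr)_+ .
    \label{eq:width}
\end{equation}
Each ratio is standard normal, so $\Pr(M_t(S)>c)\le\frac{|S|}2e^{-c^2/2}$ for $c>0$.
By \eqref{eq:tail},
\begin{equation}
    \EE[M_t(S)^2]\le2+2\log(N/2)\qquad\text{whenever }N\ge\max\{2,|S|\}.
    \label{eq:moment}
\end{equation}

\subsubsection{BCR Bound on a Finite Domain}

\begin{theorem}
\label{thm:finite}
If $\cX$ is finite, GP-EIMS satisfies
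\[
    \BCR_T\le\sqrt{C_1\Bigl(\log\frac{\sigma^2+T-1}{\kappa\sigma^2}+C_2\Bigr)T\gamma_T}.
\]
\end{theorem}

\begin{proof}
Assume $|\cX|\ge2$, since otherwise the regret is zero.
Lemma~\ref{lem:key} applies with $z$ a maximizer of $g_t$ and $W=M_t(\cX)$.
By \eqref{eq:moment}, $\EE[(\eta_t)_+^2]\le C_2+\log(1/s_T^2)$ for $t\le T$.
Substitute this into \eqref{eq:cs}.
\end{proof}

For $\kappa=1$, this is \eqref{eq:target} without the term $\sqrt{2\pi C_2}$.
If we sum the first inequality of Lemma~\ref{lem:key} instead of the second, the term $\log T$ disappears as well.

\begin{corollary}
\label{cor:nolog}
If $\cX$ is finite, GP-EIMS also satisfies
\[
    \BCR_T\le\sqrt{C_1\Bigl(\log\frac{|\cX|}{\kappa\min\{1,\sigma^2\}}+C_2\Bigr)T\gamma_T}.
\]
\end{corollary}

The corollary is not needed for \eqref{eq:target}, and its proof is in Appendix~\ref{app:nolog}.
It gives GP-EIMS the order $O(\sqrt{T\gamma_T\log|\cX|})$ that \citet{takeno2024} proved for Thompson sampling and for the probability of improvement over $g_t^*$.

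\subsubsection{BCR Bound on a Continuous Domain}

On a continuous domain, we add a discretization error to $W$.
One grid serves all rounds, and it appears only in the proof.

\begin{theorem}
\label{thm:continuous}
Under Assumption~\ref{assump:smooth}, let $m=\max\{2,\lceil bdr\sqrt{\log(2ad)}/s_T\rceil\}$.
Then GP-EIMS satisfies
\[
    \BCR_T\le\sqrt{C_1\Bigl(\log\frac{\sigma^2+T-1}{\kappa\sigma^2}+4d\log m+5\Bigr)T\gamma_T}.
\]
\end{theorem}

\begin{proof}
Split $[0,r]^d$ into $m^d$ cubes of side $r/m$, and let $S$ contain one point of $\cX$ from each cube that meets $\cX$.
Put $\Delta_t=g_t^*-\max_Sg_t$.
Unconditionally, $g_t$ has the law of $f$.
Thus $\Delta_t$ has the law of $\max_{\cX}f-\max_Sf$, which lies between $0$ and $(r/m)\sum_jL_j$ because $\cX$ is convex.
By \eqref{eq:tail}, $\EE[L_j^2]\le b^2(1+\log a)$, and so
\[
    \EE\Bigl[\frac{\Delta_t^2}{s_T^2}\Bigr]
    \le\Bigl(\frac{bdr}{ms_T}\Bigr)^2(1+\log a)
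    \le\frac{1+\log a}{\log(2ad)}\le\frac1{\log2}.
\]
For $t\le T$, let $z$ maximize $g_t$ over $S$.
Since $g_t^*=g_t(z)+\Delta_t$ and $\sigma_{t-1}(z)\ge s_T$, Lemma~\ref{lem:key} applies with $W=M_t(S)+\Delta_t/s_T$.
By \eqref{eq:moment} with $N=m^d$,
\[
    \EE[W^2]\le2\bigl(2+2\log(m^d/2)\bigr)+\frac2{\log2}\le4d\log m+5.
\]
Hence $\EE[(\eta_t)_+^2]\le4d\log m+5+\log(1/s_T^2)$.
Substitute this into \eqref{eq:cs}.
\end{proof}

For $\kappa=1$ we have $m=m_T$ and $4d\log m+5<C_T$, so Theorem~\ref{thm:continuous} implies \eqref{eq:target} on continuous domains.

\section{Conclusion}

Both BCR bounds for GP-EIMS follow from one comparison of Gaussian integrands and the second moment of a Gaussian maximum.
The argument improves the constants in both bounds and the order in $T$ on finite domains.

\paragraph{Limitation and Future Work:}
The bounds concern expected regret under a correctly specified prior and exact posterior sampling.
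On continuous domains, the order $O(\sqrt{T\gamma_T\log T})$ is unchanged.
Appendix~\ref{app:issue} shows that some dependence on $\kappa$ is necessary, but we have not determined the optimal one.

\appendix

\section{Technical Issue in the Kernel Normalization}
\label{app:issue}

Lemma~D.1 of \citet{takeno2025} asserts $\sigma_t^2(x)\ge\sigma^2/(\sigma^2+t)$ whenever $k(x,x)\le1$.
At $t=0$ this forces $k(x,x)=1$, which is the hypothesis of the quoted result \citep[Lemma~4.2]{takeno2024}.
The following example shows that \eqref{eq:target} itself fails under $k(x,x)\le1$ alone.

Let $k(x,x')=xx'$ on $\cX=\{0,1\}$ or $\cX=[0,1]$, so that $f(x)=\theta x$ with $\theta\sim\cN(0,1)$.
On $[0,1]$, Assumption~\ref{assump:smooth} holds with $a=1$ and $b=\sqrt2$.
Since $g_t(0)=0$, the reference value is nonnegative.
For $U\ge0$ and $0\le x<1$, we have $(\theta x-U)_+\le(\theta-U)_+$.
The inequality is strict when $\theta>U$, which has positive posterior probability.
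Thus GP-EIMS always queries $x_t=1$, and
\[
    \BCR_T=T\,\EE[\theta_+-\theta]=T/\sqrt{2\pi}.
\]
However, $\gamma_T=\frac12\log(1+T/\sigma^2)$, so the bound in \eqref{eq:target} is $O(\sqrt T\log T)$.

Requiring only $k(x,x)>0$ does not repair the statement.
Take the same kernel on $\{\varepsilon,1\}$ with $0<\varepsilon<1$, and write $g_t(x)=\theta_tx$.
Consider a history in which all previous queries equal $1$; its posterior does not depend on $\varepsilon$.
If $\theta_t\ge0$, the next query is $1$, as above.
If $\theta_t<0$, then $g_t^*=\varepsilon\theta_t$, so EI at $\varepsilon$ is proportional to $\varepsilon$, whereas EI at $1$ is at least $\EE[\theta_+\mid\cD_{t-1}]>0$.
Now fix $T$ and use the same underlying randomness for every $\varepsilon$.
Almost surely, the first $T$ queries all equal $1$ once $\varepsilon$ is small enough.
Fatou's lemma gives $\liminf_{\varepsilon\to0}\BCR_T\ge T/\sqrt{2\pi}$, while the bound in \eqref{eq:target} does not depend on $\varepsilon$.

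\section{Proof of Corollary~\ref{cor:nolog}}
\label{app:nolog}

Assume $|\cX|\ge2$.
Let $n_t=|\{i\le t:x_i=x_t\}|$, and let $N_x$ be the number of queries at $x$ up to round $T$.
Discarding the observations made at other inputs can only increase the posterior variance, so $\sigma_{t-1}^2(x_t)\le\sigma^2/(\sigma^2+n_t-1)$.
Therefore,
\[
    \frac{\sigma_{t-1}^2(x_t)}{s_t^2}
    \le\frac{\sigma^2+t-1}{\kappa(\sigma^2+n_t-1)}
    \le\frac1{\kappa\min\{1,\sigma^2\}}\cdot\frac t{n_t}.
\]
For $\sigma^2\ge1$, the last step follows from $n_t\le t$.
For $\sigma^2<1$, it follows from $\sigma^2+t-1\le t$ and $\sigma^2+n_t-1\ge\sigma^2n_t$.
The product $\prod_{t\le T}(t/n_t)=T!/\prod_xN_x!$ is a multinomial coefficient and hence at most $|\cX|^T$.
Summing Lemma~\ref{lem:key} with $W=M_t(\cX)$ now gives
\[
    \sum_{t=1}^T(\eta_t)_+^2\le\sum_{t=1}^TM_t(\cX)^2+T\log\frac{|\cX|}{\kappa\min\{1,\sigma^2\}}.
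\]
Take expectations and use \eqref{eq:moment} and \eqref{eq:cs}. \qed

\section{Auxiliary Facts}
\label{app:aux}

\begin{proof}[Proof of \eqref{eq:floor}]
We use the standard feature-space argument, as in \citet{zheng2026}.
Choose vectors $v,v_1,\dots,v_{t-1}$ whose Gram matrix is the kernel matrix of $x,x_1,\dots,x_{t-1}$.
By the Woodbury identity,
\[
    \sigma_{t-1}^2(x)=v^\top\Bigl(I+\sigma^{-2}\sum_{i<t}v_iv_i^\top\Bigr)^{-1}v.
\]
The matrix in parentheses has eigenvalues in $[1,1+(t-1)/\sigma^2]$, and $\kappa\le\|v\|^2\le1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mig}]
We follow \citet{srinivas2010}.
Concavity gives $u\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}u)$ for $u\in[0,1]$.
Apply this to $u=\sigma_{t-1}^2(x_t)$ and sum over $t$.
By successive Schur complements, the right-hand sides add up to $\log\det(I+\sigma^{-2}K_T)\le2\gamma_T$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tail}]
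We have $\EE[Y^2]=\int_0^\infty\Pr(Y^2>u)\,du\le\int_0^\infty\min\{1,Ae^{-u/\lambda}\}\,du=\lambda(1+\log A)$.
\end{proof}

\end{document}
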